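# GAUSSIAN IMPORTANCE SAMPLING: A SHARP THRESHOLD FOR COMPUTING THE OPTIMAL DRIFT UNDER A LIPSCHITZ GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the mean shift $\mu$ that maximizes the product of a payoff $G$ and the standard Gaussian density. Glasserman, Heidelberger and Shahabuddin proposed a fixed point iteration for $\mu$. For $G(0)>0$, and under further conditions, they showed that its first step has vanishing relative error in a small volatility limit. We give an explicit bound for every step, with no limit taken. Suppose that $\nabla G$ is $L$-Lipschitz, $\nabla G(0)\ne0$, and $G(0)+3\|\nabla G(0)\|^2/(8L)>L$. Then $\mu$ is unique, and the $k$th iterate from the origin has relative error at most $q^k$, where $q<1$ solves an explicit cubic. This holds in every dimension and for either sign of $G(0)$. If the inequality is strictly reversed, no algorithm using finitely many values and gradients can guarantee arbitrarily small error, even in dimension two. When it holds, the best worst case rate of a deterministic algorithm in unrestricted dimension is $1-\sqrt{(1-q)/(1+q)}$.

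## 1 INTRODUCTION

We study the optimization step in an importance sampling method for estimating $E[G(Z)^+]$, where $Z\sim N(0,I_m)$. In option pricing, $Z$ drives the asset path and $G(Z)^+$ is the discounted payoff. Glasserman, Heidelberger and Shahabuddin (1999) sample from $N(\mu,I_m)$ and stratify along $\mu$, where the optimal drift $\mu$ maximizes payoff times density. Finding $\mu$ is in general a nonconvex problem.

Glasserman, Heidelberger and Shahabuddin (1998), henceforth GHS, examined an iteration for this problem. Its first step is a closed form vector $\tilde\mu$, and their main theorem says that $\tilde\mu$ has vanishing relative error as the volatility tends to zero. The theorem assumes that $G(0)>0$ and that $\mu$ is unique and bounded. It gives no rate, and the evidence for convergence of the later steps is numerical. Subsequent work has treated continuous time (Guasoni and Robertson 2008), the variance minimizing drift (Jourdain and Lelong 2009), and the design of better sampling densities (Li et al. 2026; Wang, Katsevich and Tong 2026).

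Two other lines of work are closer to ours. Far out of the money, the iteration reduces to the design point algorithm of Hasofer and Lind (1974) and Rackwitz and Fiessler (1978). That algorithm can fail to converge and is often safeguarded by a line search (Liu and Der Kiureghian 1991). Polyak (2001) showed that smooth problems have a hidden convexity on small balls. For a single function his radius is $\|\nabla G(0)\|/(2L)$, and our constant $3/8$ arises from the quadratic lower bound on $G$ at this radius. We know of no earlier result giving the exact range of convergence of the unmodified iteration from the origin.

In this paper we determine that range, apart from its boundary, for functions with a Lipschitz gradient and $\nabla G(0)\neq0$. Theorem 1 bounds the error of every iterate throughout the range. Theorem 2 returns to the small volatility limit. It contains the theorem of GHS, and it adds rates when the gradient is locally Lipschitz. Theorems 3 and 4 show that no algorithm works beyond the range, and they identify the best deterministic rate within it. Theorem 4 builds on the strongly convex theory of Drori and Taylor (2022) and Taylor and Drori (2023).

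## 2 BACKGROUND AND THE FIXED POINT ALGORITHM

Let $G:\mathbf R^m\to\mathbf R$. For an Asian call, for example, $G$ is the discounted difference between the average price and the strike. The optimal drift solves

$$\max_z\ G(z)e^{-\|z\|^2/2}.\tag{1}$$

When the maximum is positive, the constraint that $z$ lie in the exercise region $\{G\ge0\}$ holds automatically. The first order condition is

$$\nabla G(\mu)=G(\mu)\mu.\tag{2}$$

Let $\ell_z(w)=G(z)+\nabla G(z)'(w-z)$ and $B(z)=\ell_z(0)$. Solving (1) with $\ell_z$ in place of $G$ gives the point

$$T(z)=\frac{\nabla G(z)}{\gamma(z)},\qquad \gamma(z)=\frac{B(z)+\sqrt{B(z)^2+4\|\nabla G(z)\|^2}}2.\tag{3}$$

We have $\gamma(z)>0$ unless $\nabla G(z)=0$ and $B(z)\le0$. When $\gamma(z)>0$,

$$\gamma(z)=B(z)+\|\nabla G(z)\|^2/\gamma(z)=\ell_z(T(z)).\tag{4}$$

The iteration of GHS is $\mu_0=0$, $\mu_{k+1}=T(\mu_k)$, and their closed form approximation is $\tilde\mu=\mu_1$.

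Their Theorem 1 concerns families $G(z)=\tilde G(\delta z,\delta)$. It assumes that $\tilde G$ and its first derivatives are continuous at $(0,0)$, and that $\tilde G(0,\delta)$ is positive and of exact order $\delta^c$ for some $c\ge0$. It also assumes that $\nabla\tilde G(0,0)\ne0$, the gradient being taken in the first argument, and that $\mu$ is unique and $O(1)$. The conclusion is that $\|\tilde\mu-\mu\|/\|\mu\|\to0$ as $\delta\to0$.

## 3 ERROR BOUNDS FOR THE OPTIMAL CHANGE OF MEASURE

Throughout, $a=\|\nabla G(0)\|$ and $b=G(0)$. To see what to expect, suppose that $\nabla G$ is $L$-Lipschitz and that the number $G(\mu)$ were known. By (2), $\mu$ would be a fixed point of $z\mapsto\nabla G(z)/G(\mu)$, which is a contraction if $G(\mu)>L$. A natural candidate for the least favorable payoff is $b+az_1-L\|z\|^2/2$. Requiring $G(\mu)>L$ for this payoff leads to part (b) below.

**Assumption 1** **(a)** *$\nabla G$ is Lipschitz on $\mathbf R^m$ with constant $L>0$, and $a>0$.*

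**(b)** *The numbers $a,b,L$ satisfy*

$$b+\frac{3a^2}{8L}>L.\tag{5}$$

Consider the equation

$$\frac Lq=b+\frac{a^2}{2L}\left(1-\frac1{(1+q)^2}\right).\tag{6}$$

For $q>0$ the left side decreases from infinity and the right side increases. Hence (5) holds exactly when (6) has a root $q\in(0,1)$, and this root is unique.

**Theorem 1** *Suppose Assumption 1 holds. Then (1) has a unique solution $\mu$, and $G(\mu)\ge L/q$. All the iterates are well defined, and*

$$\frac{\|\mu_k-\mu\|}{\|\mu\|}\le q^k,\qquad k=0,1,2,\ldots\tag{7}$$

*In particular, $\tilde\mu$ has relative error at most $q$.*

**Remark 1:** Let $\varepsilon=L\|\tilde\mu\|/a=L/\gamma(0)$. By (4), $L/\varepsilon=b+a^2\varepsilon/L$. Since $1-(1+\varepsilon)^{-2}<2\varepsilon$, we always have $q>\varepsilon$. If $\varepsilon<3/8$, comparing the two sides of (6) at $(1-2\varepsilon)^{-1/2}-1$ shows that (5) holds and that

$$\varepsilon<q<(1-2\varepsilon)^{-1/2}-1=\varepsilon+O(\varepsilon^2).\tag{8}$$

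**Remark 2:** For $k=1$ the bound is sharp to first order. Take $G(z)=b+az_1+Lz_1z_2$, so that $\tilde\mu$ lies on the first axis. By (2), the angle between $\mu$ and this axis has tangent $L/G(\mu)$. Also $G(\mu)\le L+a/\|\mu\|\le L+(1+q)L/\varepsilon$. Thus the relative error is at least $\varepsilon-O(\varepsilon^2)$.

Theorem 1 is proved in Appendix A. The contraction argument above does not suffice, because the iteration uses the changing estimate $\gamma(\mu_k)$ in place of $G(\mu)$. We derive exact identities for one step and distinguish two situations. If $G(\mu)$ exceeds $L/q$ by enough, every step contracts by the factor $q$. Otherwise the first step does better than required, and we show that later steps never use up this surplus.

Lognormal payoffs have gradients that are only locally Lipschitz. For them we have the following version.

**Proposition 1** *Suppose Assumption 1 holds, except that the Lipschitz condition is required only on the ball $\|z\|\le R$, where*

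$$R>\sqrt2\,\frac{1+q}{1-q}\,\|\tilde\mu\|.$$

*Then the conclusions of Theorem 1 hold with the maximum in (1) taken over this ball.*

We now return to families $G(z)=\tilde G(\delta z,\delta)$.

**Assumption 2** **(a)** *$\tilde G(x,\delta)$ is differentiable in $x$ near $(0,0)$. Both $\tilde G$ and $\nabla\tilde G$ are continuous at $(0,0)$, with $\tilde G(0,0)\ge0$ and $\nabla\tilde G(0,0)\ne0$.*

**(b)** *For some $C$, $\tilde G(x,\delta)\le Ce^{C\|x\|^2}$ for all $x$ and all small $\delta$.*

**Theorem 2** *Suppose Assumption 2(a) holds, and let $\mu=\mu(\delta)$ be solutions of (1) with $\delta\mu\to0$ as $\delta\to0$.*

**(i)** *$\|\tilde\mu-\mu\|/\|\mu\|\to0$.*

**(ii)** *Suppose also that, for small $\delta$, $\nabla\tilde G(\cdot,\delta)$ is $\tilde L$-Lipschitz on a fixed neighborhood of $0$. Then for all small $\delta$, (7) holds for every $k$, with*

$$q\sim\tilde L\,\delta\|\tilde\mu\|/\|\nabla\tilde G(0,0)\|\to0.$$

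*Under Assumptions 2(a) and 2(b), solutions of (1) exist for small $\delta$, and every choice of them satisfies $\delta\mu\to0$. In case (ii) the solution is then unique for small $\delta$.*

Both results are proved in Appendix B. Part (i) contains the theorem of GHS, and it also allows $G(0)<0$ and $\|\mu\|\to\infty$. In part (ii), formula (3) gives the following orders.

Table 1: Relative error of $\mu_k$, for fixed $k$, under Theorem 2(ii).

| Payoff at the origin | Relative error |
|---|---|
| $G(0)=\Theta(\delta^c)$, $0\le c<1$ | $O(\delta^{(2-c)k})$ |
| $G(0)=O(\delta)$, either sign | $O(\delta^k)$ |
| $-G(0)=\Theta(\delta^c)$, $0<c<1$ | $O(\delta^{ck})$ |

All the hypotheses hold for the Black-Scholes Asian call with fixed dates and volatility $\delta$, if the interest rate tends to zero and the strike tends to the spot price from either side.

Finally, consider the rare event case $G(z)=\tilde G(\delta z)$ with $\tilde G(0)<0$, for which GHS give only a heuristic discussion. Suppose that $\nabla\tilde G$ is globally $\tilde L$-Lipschitz and that

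$$\varepsilon_0=\tilde L|\tilde G(0)|/\|\nabla\tilde G(0)\|^2<3/8.$$

Then (5) holds for small $\delta$, and $q\to(1-2\varepsilon_0)^{-1/2}-1<1$. The number of steps needed for a given relative accuracy therefore stays bounded as the event becomes rare.

## 4 COMPUTATIONAL ISSUES AND LOWER BOUNDS

In this section we ask

1. whether some other algorithm can dispense with (5), and
2. how much some other algorithm can improve on the rate $q$.

Fix $a>0$, $b$ and $L>0$. Let $\mathcal G_m$ be the class of functions on $\mathbf R^m$ with $L$-Lipschitz gradient, $G(0)=b$ and $\|\nabla G(0)\|=a$. An algorithm knows $a,b,L$ and $m$. It learns about $G$ through evaluations, each of which returns the exact values of $G$ and $\nabla G$ at an adaptively chosen point.

**Theorem 3** *Suppose $b+3a^2/(8L)<L$ and $m\ge2$. There is a constant $c=c(a,b,L)>0$ with the following property. Take any algorithm, possibly randomized, that almost surely stops after finitely many evaluations. Then there is a $G\in\mathcal G_m$ for which (1) has a positive maximum and, with probability at least $1/3$, the output $\hat\mu$ satisfies $\|\hat\mu-\mu\|\ge c\|\mu\|$ for every solution $\mu$.*

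Thus (5) is a threshold for the problem itself. We make no claim about the case of equality.

When (5) holds, define

$$e_k=\sup_m\ \inf\ \sup_{G\in\mathcal G_m}\frac{\|\hat\mu-\mu\|}{\|\mu\|},$$

where the infimum is over deterministic algorithms making at most $k$ evaluations.

**Theorem 4** *If (5) holds, then*

$$\lim_{k\to\infty}e_k^{1/k}=\theta:=1-\sqrt{\frac{1-q}{1+q}}.$$

The proofs are in Appendix C. Since $\theta=2q/(1+q+\sqrt{1-q^2})$, we have $\theta/q\to1$ as $q\to0$. Iteration (3), which does not use $L$, is therefore optimal to first order. For $q\le1/2$, the optimal rate saves less than 20% of the evaluations called for by (7), in the limit of high accuracy. Near $q=1$ the saving is large. Table 2 gives some values computed from these formulas.

Table 2: Rates at the money ($b=0$), and the number of steps for which (7) guarantees relative error $10^{-4}$.

| $L/a$ | $q$ | $\theta$ | Steps |
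|---|---|---|---|
| 0.093 | 0.10 | 0.095 | 4 |
| 0.212 | 0.25 | 0.225 | 7 |
| 0.373 | 0.50 | 0.423 | 14 |
| 0.570 | 0.90 | 0.771 | 88 |

## APPENDIX A

We prove three lemmas and then Theorem 1. The first lemma uses no Lipschitz condition.

Let $\mu\ne0$ satisfy (2) with $g=G(\mu)>0$. Put $\rho=\|\mu\|$ and $\nu=1/(2+\rho^2)$, so that $\nu<1/2$ and $\nu\rho^2=1-2\nu$. For a step from the point $z$, write

$$u=\nabla G(z)-g\mu,\qquad s=g-\ell_z(\mu),\qquad \gamma=\gamma(z),\qquad d=\gamma-g,\qquad h_+=T(z)-\mu,$$

$$U=\nu\|u\|^2,\qquad S=\nu s,\qquad x=\nu\|z-\mu\|^2,\qquad x_+=\nu\|h_+\|^2.$$

**Lemma 1** *Suppose $\|u\|<g\rho$ or $s<g$. Then $\gamma>0$ and*

$$\nu d+S=\gamma(\nu\mu'h_++x_+),\tag{9}$$

$$\nu\mu'u=(1-\nu-x_+)d+S-gx_+,\tag{10}$$

$$U=g^2x_++(1-x_+)d^2+2dS.\tag{11}$$

*Moreover, $x_+<X$ for every $X\in(0,1)$ such that $(g^2X-U)(1-X)>S^2$.*

**Proof of Lemma 1:** If $\gamma=0$, then $\nabla G(z)=0$ and $g-s=B(z)\le0$, contrary to the hypothesis. By (3) and (4),

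$$u=\gamma h_++d\mu,\qquad \gamma=g-s+\gamma(\mu+h_+)'h_+.$$

The second relation is (9). Computing $\mu'u$ and $\|u\|^2$ from the first, and eliminating $\mu'h_+$ by (9), gives (10) and (11).

For $0\le t\le1$, let $G_t=\ell_\mu+t(G-\ell_\mu)$. Passing to $G_t$ preserves $\mu$ and $g$ and replaces $(u,s)$ by $(tu,ts)$. The hypothesis continues to hold. Thus $d$ and $x_+$ are continuous in $t$, and both vanish at $t=0$. If $x_+=X$ for some $t$, then minimizing the right side of (11) over $d$ gives $(g^2X-t^2U)(1-X)\le t^2S^2$. This contradicts the choice of $X$. □

For the rest of this appendix Assumption 1 holds. Dividing $G$ by $L$ changes neither the solutions of (1), the iterates, nor $q$, so we take $L=1$. Put $g_*=1/q>1$. We use the following inequality of Wells (1973):

$$\left|G(w)-G(z)-\tfrac12(\nabla G(z)+\nabla G(w))'(w-z)\right|\le\tfrac14\left(\|w-z\|^2-\|\nabla G(w)-\nabla G(z)\|^2\right).\tag{12}$$

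It follows by comparing the quadratic Taylor bounds based at $z$ and at $w$ at the two points $\frac12(z+w)\pm\frac12(\nabla G(w)-\nabla G(z))$.

**Lemma 2** *Any solution of (2) with $G(\mu)>1$ is the unique solution of (1). Such a solution exists, with $\mu\neq0$ and $g\ge g_*$. Put*

$$v=(g+1)\mu-\nabla G(0),\qquad \sigma=\nu(\rho^2-\|\mu-v\|^2),\qquad \kappa=\nu\|v\|^2.$$

*Then $\sigma\ge0$ and*

$$\sigma+\kappa/2\le\Delta:=g^2-g_*^2.\tag{13}$$

**Proof of Lemma 2:** If (2) holds with $g>1$, then for $h\ne0$,

$$G(\mu+h)\le g+g\mu'h+\|h\|^2/2<g\exp(\mu'h+\|h\|^2/2).$$

This proves the first statement.

For $c>1$, let $z=z(c)$ be the fixed point of the contraction $\nabla G/c$. It is continuous in $c$, and $\|z\|\le a/(c-1)$. Put $v_c=(c+1)z-\nabla G(0)$ and $E=\|z\|^2-\|z-v_c\|^2$. Since $z-v_c=\nabla G(0)-\nabla G(z)$, we have $E\ge0$. By (12),

$$G(z)\ge b+\tfrac12((2c+1)z-v_c)'z-E/4.$$

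Define

$$\psi(c)=c-b-\frac{a^2}2\left(1-\frac{c^2}{(c+1)^2}\right),$$

so that $\psi(g_*)=0$ by (6). Substituting $a^2=\|(c+1)z-v_c\|^2$ and $2v_c'z=E+\|v_c\|^2$, we obtain

$$G(z)-c+\psi(c)\ \ge\ \frac{cE}{2(c+1)}+\frac{(3c^2-1)\|v_c\|^2}{4(c+1)^2}\ \ge\ \frac{c\,(E+\|v_c\|^2/2)}{2(c+1)}.\tag{14}$$

Hence $G(z(c))-c$ is nonnegative at $c=g_*$. It is negative for large $c$, so it vanishes at some $g\ge g_*$. Then $\mu=z(g)$ solves (2), and $\mu\ne0$ because $a>0$.

Since $a\le(g+1)\rho$,

$$\psi(g)=\psi(g)-\psi(g_*)\le(g-g_*)\left(1+\frac{g\rho^2}{g_*+1}\right)\le\frac{g(g-g_*)}{\nu(g_*+1)}.$$

Combining this with (14) at $c=g$ gives $\sigma+\kappa/2\le2(g+1)(g-g_*)/(g_*+1)\le\Delta$. □

From now on $\mu$ is this solution. The Lipschitz condition gives

$$U\le x,\qquad |S|\le x/2.\tag{15}$$

Lemma 1 applies at $z=0$, where $\|u\|\le\rho$. It also applies whenever $x<1/2$, because then $\|z-\mu\|^2<\max(2,\rho^2)$.

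Let $x_k=\nu\|\mu_k-\mu\|^2$, so that $x_0=1-2\nu$. We must show that $x_k\le q^{2k}x_0$. Note that $T(\mu)=\mu$. We read $1/0$ as $\infty$.

**Lemma 3** *We have $x_1<1/2$ and $x_1\le q^2x_0$. If $\Delta\le g_*^2x_1/2$, then also*

$$1/x_1\ge g^2/x_0+8.\tag{16}$$

**Proof of Lemma 3:** Consider the step from $z=0$. By Remark 1, $\gamma>g_*$. Here $u=\mu-v$, so

$$U=x_0-\sigma,\qquad \nu\mu'u=x_0-(\sigma+\kappa)/2.$$

By (12), $S=-\nu\mu'u/2+\tau$ with $|\tau|\le\sigma/4$. Equation (10) and the bound (13) give

$$(1-\nu-x_1)d-gx_1=\tfrac32\nu\mu'u-\tau\ \ge\ \tfrac32(x_0-\Delta).\tag{17}$$

The left side of (17) also equals $2\tau-3S$. Using this to eliminate $S$ from (11) yields

$$x_0-\sigma-\tfrac43d\tau=g^2x_1+\tfrac23gdx_1+\tfrac13(1+2\nu-x_1)d^2.$$

Hence, provided $|d|\le3$,

$$x_0\ \ge\ g^2x_1+\tfrac23gdx_1+\tfrac13(1+2\nu-x_1)d^2\ =\ \gamma(g-d/3)x_1+\tfrac13(1+2\nu)d^2.\tag{18}$$

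Since $x_0<1$, this rules out $|d|=3$. The derivation of (18) did not use (13), so it applies equally to each $G_t$ in the proof of Lemma 1. By continuity in $t$, we have $|d|<3$, and (18) holds.

Suppose that $x_1\ge1/2$. Then (18) gives $6x_0\ge2g^2+\gamma^2$, so $g^2<5/2$. Using $\Delta<g^2-1$ in (17), we get

$$(1-\nu)d\ge\tfrac32-g^2+\gamma^2/4+\gamma/2.$$

If $d\ge0$, the left side is at most $\gamma-g$, and so $g^2-g\ge5/4$. If $d<0$, it is at most $(\gamma-g)/2$, and so $g^2-g/2\ge7/4$. Neither is possible for $1<g<\sqrt{5/2}$. Thus $x_1<1/2$.

If $d\ge0$, the first form of (18) gives $x_0\ge g^2x_1$. If $d<0$, the second gives $x_0\ge\gamma gx_1$. In both cases $x_1\le q^2x_0$.

Now let $\Delta\le g_*^2x_1/2$. Then $\Delta\le x_0/2$, so $d>0$ by (17), and $A:=x_0-g^2x_1\ge0$. Put

$$P=\tfrac34(x_0+A)\le\tfrac32(x_0-\Delta),\qquad W=P+gx_1.$$

By (17), $d\ge W/(1-\nu-x_1)$. Note that $1-\nu=(1+x_0)/2$ and $1+2\nu=2-x_0$, and that

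$$\frac{1+2\nu-x_1}{1-\nu-x_1}\ge\frac{1+2\nu}{1-\nu}.$$

Therefore (18) gives

$$\begin{aligned}(1+x_0)^2A&\ge\tfrac43\left[(1+x_0)gx_1W+(2-x_0)W^2\right]\\&=\tfrac43\left[(2-x_0)P^2+(5-x_0)Pgx_1+3g^2x_1^2\right].\end{aligned}$$

Since $P^2\ge\frac94x_0A$ and $(1+x_0)^2-3x_0(2-x_0)=(1-2x_0)^2\le1$, it follows that

$$A\ge(5-x_0)(x_0+A)gx_1+4g^2x_1^2\ge4x_1(x_0+A+g^2x_1)=8x_0x_1.$$

This is (16). □

**Proof of Theorem 1:** By Lemmas 2 and 3, it remains to treat the steps after the first. We begin with a bound for small errors. For $0<x\le1/8$, let $X=x/(g^2(1-x/3))$. Then $X<1/4$ and $g^2X-x>x^2/3$. Lemma 1 and (15) give $x_+<X$, so

$$1/x_+\ge g^2(1/x-1/3)\qquad\text{whenever }x\le1/8.\tag{19}$$

We consider three cases.

**Case 1:** $\Delta>g_*^2x_1/2$. For $0<x\le x_1$ and $X=q^2x<1/2$, we have

$$(g^2X-x)(1-X)>\Delta q^2x/2>x^2/4.$$

Hence $x_+\le q^2x$ by Lemma 1 and (15). The result follows by induction.

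In the other two cases $\Delta\le g_*^2x_1/2$, so (16) holds and $x_1\le1/9$.

**Case 2:** $g^2\ge24/23$. Then $g^2(8-1/3)\ge8$. By (16), (19) and induction, $1/x_k\ge g^{2k}/x_0+8$ for all $k\ge1$. This suffices because $g\ge g_*$.

**Case 3:** $g^2<24/23$. We claim that

$$x_k\le1/9\quad\Longrightarrow\quad x_{k+1}\le q^2x_k\ \text{ or }\ x_{k+2}\le q^4x_k.\tag{20}$$

Write $x,y,w$ for $x_k,x_{k+1},x_{k+2}$, and suppose that $y>q^2x$ and $w>q^4x$. By (19), $y,w<1/8$ and $x\ge\frac{26}{27}g^2y$. Consequently

$$x<g^2y<\tfrac{24}{23}y,\qquad g_*^2w\ge\tfrac{26}{27}y,\qquad gw\ge0.94y.\tag{21}$$

Consider the first of the two steps. By (11), (15) and (21),

$$x-g^2y\ge-\frac{S^2}{1-y}\ge-\tfrac27x^2\ge-\tfrac13y^2.\tag{22}$$

Also $(1-y)d^2+2dS=U-g^2y<0$. So $d$ and $S$ have opposite signs, and $|d|\le\frac{16}7|S|\le\frac8{63}$. It follows that $|\nu d+S|\le|S|\le x/2$ and $\gamma\ge55/63$. By (9) and (21),

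$$p:=\nu\mu'(\mu_{k+1}-\mu)\le\tfrac{63}{110}x-y\le-0.4y.\tag{23}$$

Let hats denote the quantities of the second step. The Lipschitz condition between $0$ and $\mu_{k+1}$ reads $\|\hat u-(\mu-v)\|\le\|\mu_{k+1}\|$. Square it, and use

$$\nu|\hat u'v|\le\sqrt{y\kappa}\le y/3+3\kappa/4.$$

With (13), this gives

$$\nu\mu'\hat u+\tfrac12(y-\hat U)\ge-p-\sigma/2-\sqrt{y\kappa}\ge-p-y/3-\tfrac32\Delta.$$

By (10), (21) and (23), we conclude that

$$J:=(1-\nu-w)\hat d+\hat S+\tfrac12(y-\hat U)\ge y-\tfrac32\Delta.$$

On the other hand, (11) gives

$$y-g^2w-yJ=(1-y/2)(y-\hat U)+(1-w)\hat d^2+\big(2\hat S-y(1-\nu-w)\big)\hat d-y\hat S.$$

The first term on the right is nonnegative. The rest is affine in $\hat S\in[-y/2,y/2]$. At the two endpoints, its minima over $\hat d$ are

$$-y^2\left(\frac12+\frac{(\nu+w)^2}{4(1-w)}\right)\qquad\text{and}\qquad y^2\left(\frac12-\frac{(2-\nu-w)^2}{4(1-w)}\right).$$

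Both are at least $-\frac58y^2$, because $0<\nu<1/2$ and $w<1/8$. Thus

$$y-g^2w\ge\tfrac38y^2-\tfrac32\Delta y.$$

Combining this with (21), (22) and $1<g_*^2<24/23$, we find

$$\begin{aligned}x-g_*^4w&=(x-g^2y)+\Delta y+g_*^2(y-g^2w)+\Delta g_*^2w\\&\ge\left(\tfrac38-\tfrac13\right)y^2+\left(1-\tfrac{36}{23}+\tfrac{26}{27}\right)\Delta y>0.\end{aligned}$$

This contradicts $w>q^4x$ and proves (20).

Call $k\ge1$ good if $x_k\le q^{2(k-1)}x_1$. The index $1$ is good. By (20), if $k$ is good then so is $k+1$ or $k+2$. Hence every index is good or immediately follows a good one. For good $k$, (16) gives $1/x_k\ge g_*^{2k}/x_0+8$, and then (19) gives $1/x_{k+1}\ge g_*^{2k+2}/x_0$. This proves (7). □

## APPENDIX B

**Proof of Proposition 1:** Take $L=1$. If $\|z\|,\|w\|\le R/\sqrt2$, the two auxiliary points used for (12) have norm at most $\frac12(\|z+w\|+\|z-w\|)\le R$. So (12) holds on the ball of radius $R/\sqrt2$.

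The extension theorem of Wells (1973) states that values and gradients satisfying (12) on a set extend to a function on the whole space with 1-Lipschitz gradient; see also Theorem 3.4 of Azagra, Le Gruyer and Mudarra (2018). Apply Theorem 1 to such an extension. It gives $\|\mu\|\le\|\tilde\mu\|/(1-q)$ and $\|\mu_k\|\le(1+q)\|\mu\|$. Hence $\mu$ and all the iterates lie in the smaller ball, where the extension agrees with $G$. The first inequality in the proof of Lemma 2 shows that $\mu$ is the unique maximizer for $G$ over $\|z\|\le R$. □

**Proof of Theorem 2:** Fix a small $r>0$, and let $\xi$ have length $r$ and the direction of $\nabla\tilde G(0,0)$. By the mean value theorem, $\tilde G(\xi,\delta)\ge c_r>0$ for all small $\delta$. The supremum in (1) is therefore at least $c_re^{-r^2/(2\delta^2)}$.

Under Assumption 2(b), for small $\delta$ the objective on $\|\delta z\|\ge2r$ is at most $C\exp(4Cr^2-2r^2/\delta^2)$, which is smaller. So solutions exist and satisfy $\|\delta\mu\|<2r$. As $r$ is arbitrary, $\delta\mu\to0$.

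For (i), note that for small $\delta$ equation (2) holds with $g>0$ and $\mu\ne0$. Fix $\omega\in(0,1/3]$. Since $\delta\mu\to0$, for all small $\delta$ we have

$$\|\nabla G(t\mu)-\nabla G(0)\|\le\omega\|\nabla G(\mu)\|=\omega g\rho,\qquad0\le t\le1.$$

For the step from $0$, this gives $U\le\omega^2g^2x_0$ and, by the mean value theorem, $|S|\le\omega gx_0$. Lemma 1 applies with $X=4\omega^2x_0$ and yields $\|\tilde\mu-\mu\|<2\omega\|\mu\|$. Since $\omega$ is arbitrary, (i) follows.

For (ii), take $L=\tilde L\delta^2$ and $R=r/\delta$, with $r$ small and fixed. By (i), $\delta\tilde\mu\to0$. Hence

$$\varepsilon=\tilde L\delta\|\tilde\mu\|/\|\nabla\tilde G(0,\delta)\|\to0,\qquad R/\|\tilde\mu\|\to\infty.$$

Remark 1 and Proposition 1 now apply, and $\mu$ is the unique maximizer in the ball. Under Assumption 2(b), all solutions lie in that ball. □

## APPENDIX C

We again take $L=1$. Both lower bounds use adversary arguments of the kind introduced by Nemirovsky and Yudin (1983). For functions of one variable, primes denote derivatives.

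**Proof of Theorem 3:** We construct functions of two coordinates $(t,y)$; any other coordinates are ignored. Let $\phi(t)=b+at-\lambda t^2/2$. We first choose $\lambda\in(0,1]$ so that $\phi(t)e^{-t^2/2}$ has a positive maximum $V$, attained at a point $t_0$ where $g_0:=\phi(t_0)<1$.

If $b+a^2/2>0$, take $\lambda=1$. Then $t_0=a/(1+g_0)$, and $g_0\ge1$ would imply $g_0\le\phi(a/2)=b+3a^2/8<1$. If $b+a^2/2\le0$, choose $\lambda$ so that $\max\phi=1/2$.

Define

$$f(y)=\min_t\left\{Ve^{(t^2+y^2)/2}-\phi(t)\right\}.$$

The expression in braces is smooth and strongly convex. So the minimizer $t(y)$ is smooth, and $f$ is smooth and convex. We have $f(0)=0$ and $f'(y)=yVe^{(t(y)^2+y^2)/2}$, whence $f''(0)=g_0<1$.

Choose $r>0$ with $f''<1$ on $[-r,r]$. Outside this interval, replace $f$ by its tangent lines at $\pm r$, which can only lower it. Then $G_0=\phi(t)+f(y)$ belongs to $\mathcal G_m$. Its objective in (1) is at most $V$, with equality along the arc $(t(y),y)$, $|y|\le r$.

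For an open interval $I\subset\{r/2<|y|<r\}$, let $G_I=G_0+\chi(y)$. Here $\chi$ is smooth, positive on $I$, zero elsewhere, and small enough that $G_I\in\mathcal G_m$. The maximum for $G_I$ exceeds $V$, so all its solutions have $y\in I$. They also lie in a ball whose radius $R_0$ does not depend on $I$, because $G_I(z)\le|b|+a\|z\|+\|z\|^2/2$.

Run the algorithm on $G_0$. One of the events $\hat y\le0$ and $\hat y\ge0$ has probability at least $1/2$; by symmetry, say the first. Take infinitely many disjoint open intervals in $(r/2,r)$. Almost surely only finitely many of them contain the $y$ coordinate of a query. Hence some interval $I$ is queried with probability at most $1/6$. When $I$ is not queried, the runs on $G_0$ and $G_I$ coincide. Thus, with probability at least $1/3$, the error on $G_I$ is at least $r/2$. Take $c=r/(2R_0)$. □

**Proof of Theorem 4:** For $c>1$ let $\vartheta(c)=1-\sqrt{(c-1)/(c+1)}$, so that $\theta=\vartheta(g_*)$.

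*Upper bound.* We use Theorem 3 of Taylor and Drori (2023). Suppose a function is $\lambda$-strongly convex with $\Lambda$-Lipschitz gradient, and let $Q=\lambda/\Lambda\in(0,1)$. With $n$ gradient evaluations, their method multiplies the distance to the minimizer by at most $Q^{-1/2}(1-\sqrt Q)^n$. We apply it to a sequence of convex subproblems, in the spirit of Dinkelbach (1967).

Fix $c\in(1,g_*)$. The constants below depend only on $a,b,c$. The quantities $g$, $\rho$ and $1/\rho$ are bounded by such constants, since

$$a/(g+1)\le\rho\le a/(g_*-1),\qquad g\le b+a\rho+\rho^2/2.$$

Given a point $w$, put $h=\mu-w$ and $r=\|h\|$. Then $G(w)=g(1-\mu'h)+O(r^2)$, so $G(w)\ge c$ when $r$ is at most some constant $r_0$. For such $w$, let $M=I_m+ww'$ and

$$F(z)=G(w)\left[w'(z-w)+\tfrac12(z-w)'M(z-w)\right]-G(z).$$

The norm $(z'Mz)^{1/2}$ lies between $\|z\|$ and a constant times $\|z\|$. In this norm, $F$ is $(G(w)-1)$-strongly convex and has a $(G(w)+1)$-Lipschitz gradient. Moreover,

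$$\nabla F(\mu)=G(w)(\mu+ww'h)-g\mu=O(r^2).$$

So the minimizer of $F$ is within $O(r^2)$ of $\mu$. One evaluation at $w$, followed by $n$ steps of the Taylor-Drori method from $w$, therefore produces a point within $C(\vartheta(c)^nr+r^2)$ of $\mu$.

Fix $n$ with $2C\vartheta(c)^n<1$. By Theorem 1, a fixed number of steps of (3) achieves $r\le\min(r_0,\vartheta(c)^n)$. After that, each block of $n+1$ evaluations multiplies $r$ by at most $2C\vartheta(c)^n$. Hence

$$\limsup_k e_k^{1/k}\le(2C\vartheta(c)^n)^{1/(n+1)}.$$

Let $n\to\infty$ and then $c\uparrow g_*$.

*Lower bound.* We adapt the geometric chain in Corollary 3 of Drori and Taylor (2022). We give the argument in full, since the prescribed values $a$ and $b$ must be met.

Fix $g$ with $g_*<g<\gamma(0)$, which Remark 1 allows. Put $\beta=\sqrt{(g+1)/(g-1)}$ and $\vartheta=\vartheta(g)=1-1/\beta$. For $k\ge1$, $\eta>0$ and orthonormal vectors $v_0,\ldots,v_k$ in $\mathbf R^{2k+2}$, define

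$$\xi_j=\eta\vartheta^jv_j,\qquad \xi=\xi_0+\cdots+\xi_k,\qquad \zeta=\beta^2\xi,$$

$$c_j=\xi_0+\cdots+\xi_{j-1}+\beta\xi_j\quad(j<k),\qquad c_k=\xi.$$

Let $K_i$ be the convex hull of $c_0,\ldots,c_i$, and let $\Pi$ be the projection onto $K_k$. Set

$$f(y)=\tfrac12\|y\|^2-\max_{c\in K_k}\{2c'(y+\zeta)-\|c\|^2\}+\text{constant},$$

with the constant chosen so that $f(0)=0$. Then $\nabla f(y)=y-2\Pi(y+\zeta)$. This is 1-Lipschitz, because reflection in a closed convex set is nonexpansive.

We claim that if $i<k$ and $y$ is orthogonal to $v_i,\ldots,v_k$, then $\Pi(y+\zeta)\in K_i$. Let $c$ be the projection of $y+\zeta$ onto $K_i$. Then $c'\xi_i\le\beta\|\xi_i\|^2$, and $c'\xi_l=0$ for $l>i$. For $j>i$, it follows that

$$(y+\zeta-c)'(c_j-c_i)\le\|\xi_i\|^2\left[-\beta(\beta-1)^2+\beta^2\left(\sum_{l=1}^{j-i-1}\vartheta^{2l}+\beta\vartheta^{2(j-i)}\right)\right].$$

Since $1+\beta\vartheta^2\le\beta$, the expression in the large parentheses is at most $\beta\vartheta^2$. As $\beta\vartheta=\beta-1$, the right side is at most zero. Together with the optimality of $c$ in $K_i$, this gives $(y+\zeta-c)'(c_j-c)\le0$ for all $j$, which proves the claim. For such $y$, therefore, $f(y)$ and $\nabla f(y)$ do not depend on $v_{i+1},\ldots,v_k$.

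Taking $y=0$ shows that $\|\nabla f(0)\|=2\beta\eta$. At $y_*=-2\xi/(g-1)$ we have $y_*+\zeta=\xi$, so $\nabla f(y_*)=gy_*$. The value $f(y_*)$ does not depend on the choice of the $v_j$, and it is $O(\eta^2)$ uniformly in $k$. For small $\eta$ and $0\le\lambda\le1$, let

$$G(t,y)=b+a_\eta t-\lambda t^2/2+f(y),\qquad a_\eta=(a^2-4\beta^2\eta^2)^{1/2}.$$

Then $G\in\mathcal G_{2k+3}$, and the point $\mu=(a_\eta/(g+\lambda),y_*)$ satisfies $\nabla G(\mu)=g\mu$.

As $\eta\to0$, $G(\mu)$ tends to $b+a^2/g>g$ if $\lambda=0$, and to $g-\psi(g)<g$ if $\lambda=1$. We can thus fix $\eta$ independently of $k$, and then choose $\lambda$ independently of the $v_j$, so that $G(\mu)=g$. By Lemma 2, $\mu$ solves (1). Also $\|\mu\|\le a/(g-1)$.

Now let an algorithm make queries with $y$ components $y_0,\ldots,y_{k-1}$, and let $y_k$ be the $y$ component of its output. Once $y_i$ is announced, choose $v_i$ orthogonal to $y_0,\ldots,y_i$ and to $v_0,\ldots,v_{i-1}$. By the claim, the answer to each query is then determined, and it is consistent with all later choices. The error is at least $|v_k'y_*|=2\eta\vartheta^k/(g-1)$. Hence $e_k\ge(2\eta/a)\vartheta(g)^k$ for all $k\ge1$. Taking $k$th roots and then letting $g\downarrow g_*$ completes the proof. □
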